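\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{asmA}{Assumption}
\newtheorem{asmB}{Assumption}
\renewcommand\theasmA{A\arabic{asmA}}
\renewcommand\theasmB{B\arabic{asmB}}
\renewcommand\thelemma{S\arabic{lemma}}
\renewcommand\theproposition{S\arabic{proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Holdout sets that size themselves:\\ the price of not knowing the drift or the learning curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
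A deployed risk score can be updated without bias by withholding it from some patients and refitting on them. The best size and timing of such holdout sets depend on the drift and the learning curve, and measuring these requires holdout data. We show that the measurement is almost free when harm is proportional to squared error. One strategy, with no tuning, comes within a polylogarithmic factor of the best update times, holdout sizes and model chosen in hindsight. This holds for every drift path and every sequence of covariate distributions. Squared error is the exact boundary: adaptation is also possible when harm grows as a lower power of the error, whereas for any higher power every strategy that learns from holdout outcomes loses a power of the population size $N$. For a single update with known covariate distribution and nested linear models, we determine the optimal competitive ratio. It is of order $(\log\log N)^{1/4}$. This lower bound also covers strategies that perturb the score or learn from the patients who receive it.
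\end{abstract}

\section{Introduction}

A risk score that is acted upon changes the outcomes it was built to predict, so refitting it to routine data gives biased risks \cite{lenert,liley,perdomo}. Haidar-Wehbe, Emerson, Aslett and Liley \cite{heal} studied a direct remedy: withhold the score from a random `holdout set', and refit on that set. Held-out patients lose the benefit of the score, and everyone else suffers from its error. Balancing the two losses defines an optimal holdout size (OHS).

Anyone who adopts this remedy must decide when to update, how many patients to hold out, and how rich a model to fit. The guarantees of \cite{heal} concern a schedule fixed in advance. Their estimates of the OHS rest on evaluations of the learning curve, whose cost is not counted. After deployment, however, unbiased evaluations need holdout data. Finding the right holdout size might therefore harm more patients than using it would.

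We show that this circularity can be broken, and determine when. Our main result (Theorem~\ref{thm:main}) is a strategy whose total cost, including all measurement, is within a polylogarithmic factor of that of the best plan in hindsight. No assumption is made on the drift. The squared-error cost of \cite{heal} turns out to be the critical case for such adaptation (Theorem~\ref{thm:exponent}). For a single update we find the exact order of the price of adaptation in this case (Corollary~\ref{cor:price}).

Section~\ref{sec:example} explains the mechanism, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} sets out the problem. Section~\ref{sec:drift} treats repeated updating under drift, and Section~\ref{sec:single} treats a single holdout set. All proofs are in the Supplement.

\subsection{Motivating example}
\label{sec:example}

For the ASPRE pre-eclampsia score, used on $N\approx400{,}000$ pregnancies per five-year cycle, \cite{heal} recommend holding out about $12{,}000$. They obtain this figure by fitting a learning curve to synthetic data, at training sizes reaching tens of thousands. Suppose that such data are unavailable or out of date. Can a small pilot reveal whether a large holdout set is worthwhile?

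The following calculation is heuristic, and ignores constants. A model with $d$ parameters fitted to $n$ patients has squared error $d/n$. The total cost $n+Nd/n$ is smallest at $n=\sqrt{Nd}$. Fitting this model is thus worthwhile when it would reduce the squared error of the present score by more than $\sqrt{d/N}$. On the other hand, a pilot of size $n_0$ can \emph{detect} a $d$-dimensional improvement once it exceeds $\sqrt d/n_0$. These two thresholds coincide when
\begin{equation}
\frac{\sqrt d}{n_0}=\sqrt{\frac dN},\qquad\text{that is, when } n_0=\sqrt N,\ \text{whatever the value of } d. \label{eq:law}
\end{equation}
So the holdout set needed to fit one parameter is just large enough to decide whether any larger model deserves to be fitted.

\subsection{Review of related work}
\label{sec:related}

Sequential choice of a sample size under squared error and a cost per observation goes back to Robbins \cite{robbins}, who treated a normal mean. Versions for supervised learning are studied in \cite{dimitrakakis,mahmood}. Wilson, Bu and Veeravalli \cite{wilson} choose sample sizes for a fixed model by estimating its rate of drift. We know of no earlier oracle inequality for this cost that covers both unknown drift and unknown model size.

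The detection threshold $\sqrt d/n$ is classical \cite{ingster}. Equation~\eqref{eq:law} is a reading, in terms of cost, of the relation between testing and estimation noted by Gerber and Polyanskiy \cite{gerber} and studied in \cite{jia}. Our iterated logarithm has the same origin as Spokoiny's for adaptive testing \cite{spokoiny}, and we borrow his prior over scales. Honest confidence balls cannot adapt over a wide range of smoothness \cite{robins}. Our strategies accordingly never certify the accuracy of the score. They only test whether more data would pay.

The closest work is that of Foster, Krishnamurthy and Luo \cite{foster}. Building on \cite{kong}, they use a quadratic statistic to test for a larger linear model in a contextual bandit before that model can be learned. They obtain regret $\tilde O(N^{2/3}d^{1/3})$, assuming stationarity, a correct model, and covariance eigenvalues bounded below. We use their idea without these assumptions. Randomly scheduled checks at many time scales come from non-stationary bandits \cite{auer,wei}, where bounds that sum over stationary periods are also known \cite{suk}. See \cite{rumi} for recent adaptation to an unknown number of changes in a given dimension. Polynomial prices of adaptation in other bandit problems appear in \cite{hadiji,marinov}.

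\section{Problem description}
\label{sec:setup}

\subsection{General setup}

Patients $t=1,\dots,N$ arrive in turn, where $N\ge16$. Patient $t$ has covariates $X_t\sim\mu_t$ in a space $\mathscr X$, and risk $f_t(X_t)$ under care without a score. A \emph{score} is a function $\rho:\mathscr X\to[0,1]$, and its error is
\[
\xi_t^2(\rho,f_t)=\int(\rho-f_t)^2\,d\mu_t .
\]
Before each arrival, a \emph{strategy} either holds the patient out or chooses a score $\rho_t$ for them. It may use randomisation and all earlier covariates and outcomes. We call it \emph{holdout-based} if it ignores the outcomes of scored patients. Every strategy we construct is holdout-based.

\begin{asmA}[Arrivals]\label{A1}
The $\mu_t$ and $f_t$ are arbitrary, unknown and fixed in advance. The $X_t$ are independent and are recorded for all patients. Given the covariates, the outcomes without a score are independent, with $Y_t\sim\mathrm{Bern}(f_t(X_t))$. We observe $Y_t$ only if patient $t$ is held out.
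\end{asmA}

The $\mu_t$ may be point masses, so any fixed covariate sequence is allowed.

\begin{asmA}[Costs]\label{A2}
A held-out patient costs $k_1>0$. A scored patient costs $k_2\{\xi_t^2(\rho_t,f_t)\}^b$, where $k_2>0$. Unless stated otherwise, $b=1$.
\end{asmA}

The case $b=1$ is the cost model of \cite{heal}, who also consider other powers. We write $C$ for the total cost.

\begin{asmA}[Candidate models]\label{A3}
We are given features $\phi_m:\mathscr X\to[-1,1]^{d_m}$, with $d_m\le N$, for $m=1,\dots,M$. We are also given a link $\sigma:\mathbb R\to\mathbb R$ whose difference quotients lie in $[1/\kappa,1]$. The model $\mathcal H_m$ is the set, assumed non-empty, of functions $\sigma(\gamma^\top\phi_m)$ with $\|\gamma\|_\infty\le N$ that take values in $[0,1]$.
\end{asmA}

This includes linear models. It also includes logistic models with risks bounded away from $0$ and $1$, on continuing the link linearly. The models need not be nested or correct. We write $\lambda=\lceil\log_2(2MN)\rceil$. The letters $K$ and $c$ denote positive constants that depend at most on $k_1,k_2,\kappa$ and $b$.

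\subsection{The oracle}

A \emph{plan} $\Pi$ consists of a model $m$, a partition of $\{1,\dots,N\}$ into intervals $I_1,\dots,I_q$ called epochs, and a target $h_j\in\mathcal H_m$ for each epoch. Its error due to drift and misspecification is
\[
B(\Pi)=\sum_j\sum_{t\in I_j}\xi_t^2(h_j,f_t).
\]
With $n_j$ held-out patients and estimation error $d_m/n_j$ in epoch $j$, its nominal cost is of order $\sum_j(n_j+|I_j|d_m/n_j)+B(\Pi)$. Using the OHS in every epoch gives the benchmark
\begin{equation}
\sum_j\sqrt{d_m|I_j|}+B(\Pi). \label{eq:oracle}
\end{equation}
The oracle minimises \eqref{eq:oracle} with knowledge of all $f_t$ and $\mu_t$.

Our lower bounds use the following \emph{step setting}. Every $\mu_t$ is uniform on $[0,1]$, and $k_1,k_2\le1/8$. The models are the step functions on $1,2,4,\dots$ equal cells, up to $N$ cells. A scored patient has an event with probability
\begin{equation}
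g_t(\rho)=\textstyle\int f_t-k_1+k_2\,\xi_t^2(\rho,f_t), \label{eq:g}
\end{equation}
whatever their covariates. When $b=1$, cost is then exactly excess event probability, as in \cite{heal}. We only use $f_t$ for which $f_t$ and $g_t$ lie in $[1/4,3/4]$.

\section{A strategy that competes with every plan}
\label{sec:drift}

The strategy holds patients out at roughly the rate at which it has recently been losing through error. It measures this loss by audits launched at random.

A \emph{window} is an interval $\{i2^l+1,\dots,(i+1)2^l\}$ contained in $\{1,\dots,N\}$. An \emph{audit} is a pair $a=(W,d)$ of a window and a power of two $d<2N$. An audit may raise an alarm at the end of its window, and it then records a \emph{charge}. Let $G_u$ be the total charge recorded at time $u$. Let $\tau_s$ be the last alarm time before $s$, or $0$ if there is none. For $W=\{s,\dots,e\}$ put
\begin{equation}
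r(W)=\sqrt{\frac{w}{e-\tau_s}}+w\sum_{u<s}\frac{G_u}{e-u},\qquad r_t=r(\{t\}). \label{eq:rate}
\end{equation}
We take $w=1$, except in the proof of Theorem~\ref{thm:exponent}.

Scores are produced by fixed-share exponential weights \cite{herbster} over all the models, as specified in Supplement~\ref{S:lemmas}. A separate copy of this forecaster is kept for each training rate.

\begin{algorithm}[h]
\caption{Self-sizing holdout sets, with $\epsilon=1/(4\lambda^2)$}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,N$}
\State Launch each audit $a=(W,d)$ that begins at $t$ with probability $\pi_a=\min\{1,\epsilon\sqrt d\min(1,r(W))\}$.
\State Round $\epsilon\min(1,r_t)$ down to a power of two, $p_t$. Let $\rho_t$ be the score of the forecaster for rate $p_t$.
\State Training requests patient $t$ with probability $p_t$. Independently, each launched audit $(W,d)$ with $t\in W$ requests the patient with probability $d^{-1/2}$.
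\State Hold the patient out if there is any request, and otherwise use $\rho_t$.
\State If training made a request, update the forecaster for rate $p_t$ with $(X_t,Y_t)$.
\State Close the launched audits that end at $t$, in a fixed order. Each alarm adds $d/\pi_a$ to $G_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

An audit $a=(W,d)$ is closed as follows. Let $E_a$ be the set of patients in $W$ requested neither by training nor by an audit closed earlier. For $t\in E_a$, put $Z_t=\sqrt d\,\{Y_t-\rho_t(X_t)\}$ if $a$ requested $t$, and $Z_t=0$ otherwise. For each model with $d_m\le d$, form the matrix with rows $\big(\phi_m(X_t),\sigma^{-1}(\rho_t(X_t))\big)$, $t\in E_a$. Let $P_m$ be the orthogonal projection onto its column space. The audit raises an alarm if, for some such $m$,
\begin{equation}
Q_m=\sum_{t\ne u}(P_m)_{tu}Z_tZ_u\ \ge\ K_0\,d\lambda^2, \label{eq:Q}
\end{equation}
where $K_0$ is the absolute constant of Lemma~\ref{lem:audit}. The projection uses the covariates of scored patients too. This is why no condition on $\mu_t$ is needed.

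\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A3}, Algorithm~\ref{alg:main} satisfies
\[
\E\,C\le K\min_\Pi\Big\{\lambda^5\sum_j\sqrt{d_m|I_j|}+B(\Pi)\Big\}.
\]
\end{theorem}

The benchmark cannot be lowered, even by a strategy that is told the model and the epochs.

\begin{theorem}\label{thm:bench}
In the step setting, let $d\le N/2$ be a power of two, and let $I_1,\dots,I_q$ be epochs of length at least $d$. For every strategy there are risks $f_t$, equal on each epoch to a fixed step function on $2d$ cells, for which $\E\,C\ge c\sum_j\sqrt{d|I_j|}$.
\end{theorem}

As an illustration, suppose that $\sum_t\|f_{t+1}-f_t\|_\infty\le V$. Suppose also that, for each power of two $d\le N$, some model of dimension $d$ approximates every $f_t$ uniformly within $d^{-\beta}$. Time can be cut into at most $q$ epochs of variation at most $V/q$. Theorem~\ref{thm:main} then gives cost $O(\lambda^5\sqrt{qdN}+NV^2/q^2+Nd^{-2\beta})$ for all $q$ and $d$ at once. For fixed $V$ this is $O(\lambda^5N^{(1+3\beta)/(1+5\beta)})$, attained without knowledge of $V$ or $\beta$.

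For ASPRE, the theorem says that the update cycle and holdout size need not, in principle, be fixed in advance. The sacrifice is also proportionate to the problem. The expected number of pregnancies held out is at most $O(\sqrt N+\lambda)$ plus seven times the expected cumulative squared error of the score; see \eqref{eq:H}.

\subsection{Robustness}

We first vary the exponent $b$. With $n$ patients held out in total, a plan with equal epochs has nominal cost $n+N(qd_m/n+B/N)^b$. Optimising over $n$ leads to the benchmark
\[
\Gamma_b=N\min_\Pi\Big\{(qd_m/N)^{1/(1+b)}+B(\Pi)/N\Big\}^b .
\]

\begin{theorem}\label{thm:exponent}
(i) If $0<b\le1$, there is a holdout-based strategy with $\E\,C\le K\lambda^6\Gamma_b$ whenever Assumptions~\ref{A1}--\ref{A3} hold.

(ii) Let $b>1$. In the step setting, suppose that a holdout-based strategy has $\E\,C\le R\,\Gamma_b$, with $R\ge1$, for every risk function that is constant in time. Then
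\[
R\ge c\,N^{\frac{b(b-1)}{(1+b)(1+3b)}}.
\]
\end{theorem}

Thus holdout sets can size themselves, up to logarithms, if and only if $b\le1$. We next ask whether the oracle could be allowed a different model in each epoch. It cannot.

\begin{theorem}\label{thm:vary}
In the step setting, allow plans to use a model $m_j$ in epoch $j$. Suppose that a holdout-based strategy always has $\E\,C\le R\min_\Pi\{\sum_j\sqrt{d_{m_j}|I_j|}+B(\Pi)\}$, with $R\ge1$. Then $R\ge cN^{1/10}$.
\end{theorem}

\section{Choosing the size of a single holdout set}
\label{sec:single}

We now consider the OHS problem itself: hold out an initial block of patients, then use one score for the rest. We keep Assumptions~\ref{A1} and~\ref{A2}, with $b=1$, and replace Assumption~\ref{A3} by the following.

\begin{asmB}[One epoch]\label{B1}
For all $t$, $f_t=f$ and $\mu_t=\mu$. The distribution $\mu$ is known.
\end{asmB}

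\begin{asmB}[Nested models]\label{B2}
The functions $\psi_1,\psi_2,\dots$ are orthonormal in $L_2(\mu)$, and $V_d$ is the span of the first $d$.
\end{asmB}

Let $\beta_d$ be the squared distance from $f$ to $V_d$. The oracle cost is
\[
\Gamma(f)=\min_{d\ge1}\big\{\sqrt{Nd}+N\beta_d\big\}.
\]
The features need not be bounded, and the learning curve need not be convex or of any parametric form.

Algorithm~\ref{alg:single} asks whether a small step towards some richer model improves the score. We write $\Lambda=\log\log N$, and $\clip$ for truncation to $[0,1]$. If the patients run out, the algorithm simply ends.

\begin{algorithm}[h]
\caption{Sequential choice of holdout size, with parameter $R\ge1$}\label{alg:single}
\begin{algorithmic}[1]
\State Set $n=\lceil R\sqrt N\rceil$.
\State Hold out three new samples of size $n$.
\State Put $\rho=\clip\big(\sum_{i\le\lceil n^2/N\rceil}\hat\gamma_i\psi_i\big)$, where $\hat\gamma_i$ is the mean of $Y\psi_i(X)$ over sample 1.
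\For{each power of two $d\le N$}
\State Put $\Theta_d=48n^2/N+32\min(d,\Lambda)$ and $\eta_d=\frac14\min(1,\sqrt{\Theta_d/d})$.
\State Let $\mathcal K_d$ be the kernel of the orthogonal projection onto $V_d+\mathbb R\rho$.
\State Let $\hat\Delta_d$ be the mean over sample 2 of $1\{\mathcal K_d(X,X)\le\sqrt{Nd}\}\,(Y-\rho(X))\,\mathcal K_d(X,\cdot)$.
\State Put $\rho_d=\clip(\rho+\eta_d\hat\Delta_d)$.
\State Let $T_d$ be the sum over sample 3 of $(Y-\rho(X))^2-(Y-\rho_d(X))^2$.
\EndFor
\State If $T_d\ge\Theta_d$ for some $d$, double $n$ and return to line 2. Otherwise deploy $\rho$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{B1} and~\ref{B2}, Algorithm~\ref{alg:single} satisfies, for every $f$,
\[
\E\,C\le K\big\{R\sqrt N+(1+\sqrt\Lambda/R)\,\Gamma(f)\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Take the step setting, with $(\psi_i)$ the Haar basis. Let $N\ge K$ and $1\le R\le\log N$. If a strategy of any kind has $\E\,C\le R\sqrt N$ when $f\equiv1/2$, then for some $f$ it has $\E\,C\ge c\,(\sqrt\Lambda/R)\,\Gamma(f)$.
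\end{theorem}

Here $\Gamma(1/2)=\sqrt N$. Taking $R=\Lambda^{1/4}$ in both theorems gives the following.

\begin{corollary}\label{cor:price}
A competitive ratio $\sup_f\E\,C/\Gamma(f)$ of order $(\log\log N)^{1/4}$ is attainable for every $\mu$ and every orthonormal system. For the Haar system, no strategy attains a smaller order.
\end{corollary}

The choice $R=\sqrt\Lambda$ instead gives $\E\,C\le K\{\Gamma(f)+\sqrt{N\log\log N}\}$. This is within a constant factor of the oracle whenever the best model has at least $\log\log N$ parameters.

\section{Concluding remarks}

The quantities on which the OHS depends need not be known beforehand. A pilot of size about $\sqrt N$, repeated at random when there is drift, detects every improvement within the candidate models that is worth its cost. This stops being true as soon as harm grows faster than squared error.

Our results concern orders of magnitude. The constants and the factor $\lambda^5$ are too large to give a numerical recommendation for ASPRE. The forecaster in Algorithm~\ref{alg:main} was chosen for ease of analysis, and is not computationally efficient. Outcomes are assumed to be observed without delay. Under drift, the exact price of adaptation lies between $(\log\log N)^{1/4}$ and $\lambda^5$, and we have not determined it.

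\section{Index of supplementary material}

Supplement~\ref{S:main} proves Theorems~\ref{thm:main} and~\ref{thm:exponent}(i). Supplement~\ref{S:single} proves Theorem~\ref{thm:upper}. Supplement~\ref{S:lower} proves the lower bounds.

\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theHsection{S\arabic{section}}
\begin{center}\Large Supplementary materials\end{center}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:exponent}(i)}
\label{S:main}

\subsection{Notation}

Algorithm~\ref{alg:main} defines $\rho_t$ for every patient, held out or not. Put $\Delta_t=f_t(X_t)-\rho_t(X_t)$. For a set $U$ of patients, let $L(U)=\sum_{t\in U}\Delta_t^2$, and let $L^h(U)$ be the same sum over the held-out patients in $U$. We omit $U$ when it contains everyone. Let $H$ be the number held out, and $G=\sum_uG_u$. Since $\rho_t$ is independent of $X_t$, we have $\E L=\sum_t\E\,\xi_t^2(\rho_t,f_t)$.

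\begin{proposition}\label{prop}
For any $w>0$ and any plan $\Pi$, put
\[
S=\sum_j\Big\{\min(d_m,|I_j|)+\sqrt{d_m|I_j|/w}\Big\},\qquad A=\lambda^5S+B(\Pi).
\]
Then $\E L\le KA$ and $\E H\le KwA$. The same holds if the algorithm, still calibrated to $N$, is run on fewer than $N$ patients.
\end{proposition}

Theorem~\ref{thm:main} follows on taking $w=1$, since $\E\,C\le k_1\E H+k_2\E L$.

To prove the proposition, we fix the plan and condition on all covariates. We write $B(U)$ for the sum over $t\in U$ of $\{h_j(X_t)-f_t(X_t)\}^2$, where $j$ is the epoch of $t$. The total $B$ has mean $B(\Pi)$, so it suffices to prove the bounds with $B$ in place of $B(\Pi)$.

We examine the remaining randomness in a particular order. At each time $t$ we first examine the training coin, and $Y_t$ if training requests it. We then take the audits that end at $t$, in their closing order. For each we examine its launch coin and, if it was launched, its request coins and the outcomes it requested. Let $\F_a$ be generated by everything examined before audit $a$.

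An audit affects rates and scores only after it closes. Hence $\pi_a$, $E_a$ and $(\Delta_t)_{t\in W}$ are $\F_a$-measurable. The coins of $a$ and the outcomes $(Y_t)_{t\in E_a}$ have not yet been examined, so given $\F_a$ they are independent with their original laws. Likewise, $p_t$ and $\rho_t$ are determined before the training coin at $t$ or $Y_t$ is examined.

\subsection{The forecaster and the audits}
\label{S:lemmas}

Cut $[-N,N]^{d_m}$ into cubes of side $N^{-2}$. Choose one element of $\mathcal H_m$ from each cube that contains the coefficients of one. This gives at most $(2N^3)^{d_m}$ scores, which approximate all of $\mathcal H_m$ uniformly within $1/N$. Share prior mass $1/M$ equally among them.

A forecaster starts with these prior weights, over all $m$, and outputs the weighted mean score. On an update $(X,Y)$ it multiplies the weight of each $h$ by $e^{-(h(X)-Y)^2/2}$ and normalises. It then mixes the result with the prior in proportions $1-1/N$ and $1/N$.

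\begin{lemma}\label{lem:fore}
For each epoch $I_j$ and each rate $p$,
\[
\E\sum_{t\in I_j}1\{p_t=p\}\big[\Delta_t^2-\{h_j(X_t)-f_t(X_t)\}^2\big]\le Kd_m\lambda/p .
\]
\end{lemma}

\begin{proof}
Let $h$ be a chosen score within $1/N$ of $h_j$. The function $z\mapsto e^{-(z-Y)^2/2}$ is concave on $[0,1]$. Hence an update at time $t$ multiplies the weight of $h$ by at least
\[
(1-1/N)\exp\big[\{(\rho_t(X_t)-Y_t)^2-(h(X_t)-Y_t)^2\}/2\big].
\]
This weight always lies between $\{NM(2N^3)^{d_m}\}^{-1}$ and $1$, and $(1-1/N)^N\ge1/4$. So the differences of squares, summed over the updates of this forecaster during $I_j$, total at most $Kd_m\lambda$. Replacing $h$ by $h_j$ adds at most $2$. When $p_t=p$, the conditional mean of the contribution of time $t$ is $p[\Delta_t^2-\{h_j(X_t)-f_t(X_t)\}^2]$. Now take expectations.
\end{proof}

Let $G^a$ be the charge recorded by audit $a$. It equals $d/\pi_a$ if $a$ is launched and raises an alarm, and $0$ otherwise.

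\begin{lemma}\label{lem:audit}
There are an absolute constant $K_0$ and a constant $K_1=K_1(\kappa)$ such that every audit $a=(W,d)$ satisfies the following.
\begin{enumerate}
\item[(i)] $\E(G^a\mid\F_a)\le d\,1\{L(W)>d\lambda^2\}+d/N^2$.
\item[(ii)] If $W\subseteq I_j$, $d\ge d_m$ and $L(E_a)\ge K_1\{B(W)+d\lambda^2\}$, then $\E(G^a\mid\F_a)\ge d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean of $G^a$ given $\F_a$ is $d$ times the probability of an alarm given $\F_a$ and a launch. We condition on both.

We use the inequality of Gin\'e, Lata{\l}a and Zinn \cite[Theorem 3.3]{glz}, combined with decoupling \cite{delapena}, in the following form. Let $\zeta_t$ be independent and centred, with $|\zeta_t|\le z$ and $\E\zeta_t^2\le v$. Let $D$ be symmetric with zero diagonal. For $x\ge1$, with probability at least $1-Ke^{-x}$,
\[
|\zeta^\top D\zeta|\le K\Big(v\|D\|_Fx^{1/2}+v\|D\|_{\rm op}x+z\sqrt v\max_t\|D_{t\cdot}\|x^{3/2}+z^2\max_{t,u}|D_{tu}|x^2\Big),
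\]
where $K$ is absolute.

Let $P$ be one of the audit's projections, which has rank at most $2d$. Let $D$ be $P$ with its diagonal removed. Then $\|D\|_F^2\le2d$ and $\|D\|_{\rm op}\le1$. Write $Z=\Delta+\zeta$ in $\mathbb R^{E_a}$. The $\zeta_t$ are as above, with $z=2\sqrt d$ and $v=\sqrt d$. The statistic \eqref{eq:Q} is
\[
Q=\|P\Delta\|^2-\sum_tP_{tt}\Delta_t^2+2\ip{D\Delta}{\zeta}+\zeta^\top D\zeta .
\]
The second term has modulus at most $2d$. Except with probability $Ke^{-x}$, the third has modulus at most $K\|\Delta\|\sqrt{dx}$, by Hoeffding's inequality, and the fourth at most $Kdx^2$. Take $x$ to be a large multiple of $\lambda$. Then, with probability at least $1-N^{-2}$, all the audit's statistics satisfy
\begin{equation}
\big|Q-\|P\Delta\|^2\big|\le K_2\big(\|\Delta\|\lambda\sqrt d+d\lambda^2\big), \label{eq:conc}
\end{equation}
with $K_2$ absolute. Put $K_0=2K_2+2$. If $\|\Delta\|^2\le d\lambda^2$, then \eqref{eq:conc} excludes an alarm. This proves (i).

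For (ii), regard $f$, $\rho$ and $h=h_j$ as vectors indexed by $E_a$. The vector $y=\sigma^{-1}(h)-\sigma^{-1}(\rho)$ lies in the range of $P_m$. Each of its coordinates is that of $h-\rho$ times a number in $[1,\kappa]$. Hence
\[
\|h-\rho\|^2\le\ip{y}{h-\rho}\le\kappa\|h-\rho\|\,\|P_m(h-\rho)\| .
\]
It follows that $\|P_m\Delta\|\ge\|\Delta\|/\kappa-2\|f-h\|$. This is at least $\|\Delta\|/(2\kappa)$ if $K_1\ge16\kappa^2$. Since also $\|\Delta\|^2\ge K_1d\lambda^2$, inequality \eqref{eq:conc} forces an alarm when $K_1$ is large enough.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

We first bound the number held out by the error, and then bound the error by the benchmark.

\emph{Step 1: the number held out.} By \eqref{eq:rate}, $r(W)\le r_t$ for $t\in W$. Each patient lies in at most $\lambda^2$ audits, so
\[
p_t+\sum_{a:\,t\in W}\pi_ad^{-1/2}\le(1+\lambda^2)\epsilon\min(1,r_t)\le\tfrac12\min(1,r_t).
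\]
Each term on the left is the conditional probability of a request, given information that includes $\Delta_t$. Therefore
\begin{equation}
\E H\le\tfrac12\E\sum_tr_t,\qquad \E L^h\le\tfrac12\E L. \label{eq:half}
\end{equation}

Put $z_t=\sum_{u<t}G_u/(t-u)$, so that $\sum_tz_t\le\lambda G$. Cut time after each alarm into intervals $J$. On each $J$, the first term of $r_t$ sums to at most $2\sqrt{w|J|}$, and $z_t$ is non-increasing.

Suppose $J$ ends with an alarm at time $e$. Its charge is at least $1/r(W)\ge1/r_e$. If $wz_e\le\sqrt{w/|J|}$, this gives $\sqrt{w|J|}\le2wG_e$. Otherwise $\sqrt{w|J|}\le w|J|z_e\le w\sum_{t\in J}z_t$. At most one interval ends without an alarm, so
\[
\sum_tr_t\le2\sqrt{wN}+4wG+3w\sum_tz_t\le2\sqrt{wN}+7w\lambda G .
\]

For a fixed window, the powers of two below $L(W)/\lambda^2$ sum to at most $2L(W)/\lambda^2$. Also $\sum_WL(W)\le\lambda L$ and $\sum_ad\le8N^2$. Lemma~\ref{lem:audit}(i) thus gives $\E G\le2\E L/\lambda+8$, and
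\begin{equation}
\E H\le\sqrt{wN}+7w\,\E L+28w\lambda. \label{eq:H}
\end{equation}
We have $S\ge1$ and $wS\ge\sqrt{wN}$. So it remains to show that $\E L\le KA$.

\emph{Step 2: selecting audits.} Let $d$ be the power of two in $[d_m,2d_m)$. Epochs shorter than $d$ contribute at most $2S$ to $L$. For every other epoch put $S_j=d+\sqrt{d|I_j|/w}$, so that $\sum_jS_j\le2S$.

Call a window $W\subseteq I_j$ \emph{exposed} if $(W,d)$ satisfies the condition in Lemma~\ref{lem:audit}(ii). Everyone in $W\setminus E_a$ is held out. A window that is not exposed therefore satisfies
\begin{equation}
L(W)\le L^h(W)+K_1\{B(W)+d\lambda^2\}. \label{eq:unexposed}
\end{equation}
Go through the audits $(W,d)$ with $W\subseteq I_j$, launched or not, in their order of examination. \emph{Select} an audit if three conditions hold:
\begin{itemize}
\item its window is exposed;
\item its window is disjoint from those already selected;
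\item the audits already selected in $I_j$ have total charge less than $S_j/\epsilon$.
\end{itemize}
Let $\nu_j$ be the number selected in $I_j$. Selection of $a$ is $\F_a$-measurable. By Lemma~\ref{lem:audit}(ii), the expected total charge of the selected audits is at least $(d/2)\sum_j\E\nu_j$.

\emph{Step 3: their total charge.} An audit with window $\{s,\dots,e\}$ has charge at most $\epsilon^{-1}\{d+\sqrt{d(e-\tau_s)/w}\}$. Let $J_j=\{\tau_s+1,\dots,e\}$ for the first selected audit in $I_j$ to raise an alarm, and $J_j=\emptyset$ if there is none. Later selected windows in $I_j$ start after this alarm. They have $e-\tau_s\le|I_j|$, and hence charge at most $S_j/\epsilon$. By the third selection condition, the selected charges in $I_j$ total at most $\epsilon^{-1}\{2S_j+\sqrt{d|J_j|/w}\}$.

The intervals $J_j$ are disjoint, because each ends with an alarm that precedes all windows of later epochs. An epoch $I_i$ meets at most two of them, namely $J_i$ and one later interval containing the last point of $I_i$. Hence
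\[
\sum_j\sqrt{|J_j|}\le\sum_{i,j}\sqrt{|J_j\cap I_i|}\le2\sum_i\sqrt{|I_i|}.
\]
Combining this with Step 2 gives
\begin{equation}
d\sum_j\E\nu_j\le KS/\epsilon. \label{eq:nu}
\end{equation}

\emph{Step 4: error early in an epoch.} Let $t_j$ be the time at which the selected charge in $I_j$ reaches $S_j/\epsilon$, or the end of $I_j$ if it never does. Let $I_j^-$ be the part of $I_j$ up to and including $t_j$. Delete from $I_j^-$ the last point of each selected window. At most $\nu_j+1$ intervals remain.

No window inside one of these intervals is exposed. Indeed, it met the second and third conditions at its turn, so if exposed it would have been selected and its last point deleted. Every interval is a disjoint union of at most $2\lambda$ windows. By \eqref{eq:unexposed},
\begin{equation}
L(I_j^-)\le\nu_j+L^h(I_j)+K_1B(I_j)+2K_1d\lambda^3(\nu_j+1). \label{eq:early}
\end{equation}

\emph{Step 5: error late in an epoch.} For $t\in I_j$ with $t>t_j$, equation \eqref{eq:rate} gives $r_t\ge wS_j/(\epsilon|I_j|)\ge\epsilon^{-1}\sqrt{wd/|I_j|}$. Therefore
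\[
1/p_t\le2/\epsilon+2\sqrt{|I_j|/(wd)}\le2S_j/(\epsilon d).
\]
Sum Lemma~\ref{lem:fore} over all rates $p$ with $1/p\le2S_j/(\epsilon d)$. The sum is geometric, and so
\begin{equation}
\E L(I_j\setminus I_j^-)\le B(I_j)+K\lambda S_j/\epsilon. \label{eq:late}
\end{equation}

Adding \eqref{eq:early} and \eqref{eq:late} over epochs and using \eqref{eq:nu}, we obtain
\[
\E L\le\E L^h+(K_1+1)B+K\lambda^3S/\epsilon .
\]
By \eqref{eq:half} and $\epsilon=1/(4\lambda^2)$, this gives $\E L\le KA$. With $N'<N$ patients the proof is the same, with $\sqrt{wN'}$ in place of $\sqrt{wN}$. \qed

\subsection{Theorem~\ref{thm:exponent}(i)}

\begin{proof}
Put $y_i=2^iN^{-1/(1+b)}$ for $i\ge0$. In phase $i$, run Algorithm~\ref{alg:main} afresh on the remaining patients with $w=y_i^{b-1}$. Begin phase $i+1$ once phase $i$ has held out more than $\lambda^5Ny_i^b$ patients.

Write $\Gamma_b=Ny^b$, so that $y\ge y_0$. We may assume $y\le1$, since $C\le KN$. The optimal plan has $qd_m\le Ny^{1+b}$ and $B\le Ny$. For its restriction to the patients remaining at the start of phase $i$,
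\[
S\le qd_m+\sqrt{qd_mN/w}\le2N\max(y,\sqrt{yy_i}).
\]
Apply Proposition~\ref{prop}, conditionally on the past. The expected error in phase $i$ is at most $K\lambda^5N\max(y,\sqrt{yy_i})$. If $y_i\ge y$, Markov's inequality shows that another phase follows with probability at most $K\sqrt{y/y_i}$.

Let $i^*$ be the first index for which $y_i\ge y$ and this bound is at most $1/4$. Then $y_{i^*}\le Ky$ and $i^*\le K\lambda$. Phase $i^*+l$ begins with probability at most $4^{-l}$. Summing over phases gives $\E H\le K\lambda^5Ny^b$ and $\E L\le K\lambda^6Ny$. By Jensen's inequality,
\[
\E\,C\le k_1\E H+k_2N^{1-b}(\E L)^b\le K\lambda^6Ny^b. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{S:single}

\begin{proof}
Norms are those of $L_2(\mu)$. Let $d^*$ attain $\Gamma=\Gamma(f)$. We may assume $d^*\le N/2$, since otherwise $C\le KN\le2K\Gamma$. Consider a stage with sample size $n$, and put $\Delta=f-\rho$ and $\alpha=\|\Delta\|^2$. Given samples 1 and 2, a summand $U$ of $T_d$ satisfies
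\begin{equation}
|U|\le1,\qquad\E U=\alpha-\|f-\rho_d\|^2,\qquad\E U^2\le4\|\rho_d-\rho\|^2. \label{eq:U}
\end{equation}

\emph{Step 1: the algorithm does not stop late.} Suppose $n\ge\Gamma$. Then $d^*\le n^2/N$ and $\beta_{d^*}\le n/N$. Each $\hat\gamma_i$ has variance at most $1/n$, so $\E\alpha\le3n/N$. Thus $\alpha\le24n/N$ with probability at least $7/8$.

By \eqref{eq:U}, $\E U^2\le8(\alpha+\|f-\rho_d\|^2)$, and so
\[
\E e^{U/8}\le1+\E U/8+\E U^2/64\le e^{\alpha/4}.
\]
When $\alpha\le24n/N$, it follows that $P(T_d\ge\Theta_d)\le e^{-4\min(d,\Lambda)}$. Summed over powers of two $d\le N$, this is at most $\sum_{d\ge1}e^{-4d}+(1+\log_2N)/\log^4N\le1/8$.

Every stage with $n\ge\Gamma$ is therefore the last with probability at least $3/4$. The final value $n_\star$ of $n$ has $\E n_\star\le K(R\sqrt N+\Gamma)$, and at most $6n_\star$ patients are held out.

\emph{Step 2: the algorithm does not stop early.} Let $d$ be the power of two in $[d^*,2d^*)$. We drop the subscript $d$ from $\Theta,\eta,\mathcal K,\hat\Delta$. Put $\alpha_0=(\Theta+\sqrt{d\Theta})/n+\beta_d$, and note that $\alpha_0\ge\sqrt{d/N}$. We claim that, for a large absolute constant $K_3$,
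\begin{equation}
P(\text{stop}\mid\rho)\le\frac{K\sqrt d}{n\alpha}\qquad\text{whenever }\alpha\ge K_3\alpha_0. \label{eq:claim}
\end{equation}

Condition on $\rho$, and write $\hat\Delta=\bar\Delta+\zeta$ with $\bar\Delta=\E\hat\Delta$. Then $\bar\Delta$ is the projection of $\Delta\,1\{\mathcal K(x,x)\le\sqrt{Nd}\}$. Since $\E\,\mathcal K(X,X)\le2d$, the indicator removes a set of measure at most $2\sqrt{d/N}$. Also $\Delta$ is within $\sqrt{\beta_d}$ of $V_d+\mathbb R\rho$. Hence $\|\bar\Delta\|\le\sqrt\alpha$ and $\|\bar\Delta-\Delta\|\le\sqrt\alpha/4$.

The function $\zeta$ is the mean of $n$ independent copies of a centred random function $\zeta_1$. This satisfies $\|\zeta_1\|^2\le4\sqrt{Nd}$, and its covariance $\Sigma$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le2d$. Therefore
\begin{gather*}
\operatorname{var}\ip\zeta\Delta\le\frac\alpha n,\qquad \eta\,\E\|\zeta\|^2\le\frac{2\eta d}{n}\le\frac\alpha{16},\\
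\operatorname{var}\|\zeta\|^2\le\frac{\E\|\zeta_1\|^4}{n^3}+\frac{2\operatorname{tr}\Sigma^2}{n^2}\le\frac{8d\sqrt{Nd}}{n^3}+\frac{4d}{n^2}.
\end{gather*}
By Chebyshev's inequality, $|\ip\zeta\Delta|\le\alpha/4$ and $\eta\|\zeta\|^2\le\alpha/8$, except with probability at most
\[
\frac{16}{n\alpha}+\frac{K\Theta}{n^2\alpha^2}\Big(\frac{\sqrt{Nd}}n+1\Big)\le\frac{K\sqrt d}{n\alpha}.
\]
The last step uses $n\alpha\ge\Theta$ and $n\ge\sqrt N$.

When both inequalities hold, $\ip{\hat\Delta}\Delta\ge\alpha/2$ and $\eta\|\hat\Delta\|^2\le3\alpha/4$. Clipping cannot increase the distance to $f$ or to $\rho$. So \eqref{eq:U} gives
\[
\E U\ge2\eta\ip{\hat\Delta}\Delta-\eta^2\|\hat\Delta\|^2\ge\eta\alpha/4\ge2\Theta/n,\qquad\E U^2\le3\eta\alpha .
\]
Chebyshev's inequality now gives $P(T_d<\Theta)\le192/(n\eta\alpha)$. Since $\eta\ge1/(4\sqrt d)$, this proves \eqref{eq:claim}.

\emph{Step 3: total cost.} By \eqref{eq:claim}, each stage satisfies
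\[
\E[N\alpha\,1\{\text{stop at this stage}\}]\le K_3N\alpha_0\,P(\text{stop at this stage})+KN\sqrt d/n .
\]
The last terms sum over stages to at most $K\sqrt{Nd}$. Using $n\ge R\sqrt N$ and $\min(d,\Lambda)\le\sqrt{d\Lambda}$, we have
\[
N\alpha_0\le K\big\{n+(1+\sqrt\Lambda/R)\sqrt{Nd}\big\}+N\beta_d .
\]
Summing over stages and applying Step 1 completes the proof.
\end{proof}

\section{Proofs of the lower bounds}
\label{S:lower}

We work in the step setting, with norms in $L_2[0,1]$. For a power of two $d$, let $\Psi_d$ be the set of $d$ Haar functions supported on cells of width $1/d$. They are orthonormal and have mean zero. Their supports are disjoint, and each has modulus $\sqrt d$ on its support. They are step functions on $2d$ cells. The letter $\omega$ denotes independent uniform signs, and $C(U)$ is the cost of the patients in $U$.

\subsection{Theorem~\ref{thm:bench}}

\begin{proof}
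We use Assouad's method, and bound information by cost as in dynamic pricing \cite{keskin}. On $I_j$ put $f_t=\frac12+\delta_j\sum_{\psi\in\Psi_d}\omega_{j\psi}\psi$. Here $\delta_j^2=c_0/\sqrt{d|I_j|}$, and $c_0\le\min(1/16,k_1/k_2)$ is a small constant. Let $\bar C_j$ be the expected cost on $I_j$, averaged over signs. It suffices to show that $\bar C_j\ge c\sqrt{d|I_j|}$, so suppose that $\bar C_j\le\sqrt{d|I_j|}$.

Flipping $\omega_{j\psi}$ changes $f_t$ by $\pm2\delta_j\psi$ on $I_j$. By \eqref{eq:g}, the change in $g_t(\rho)$ has modulus
\[
4k_2\delta_j|\ip\rho\psi|\le4k_2\delta_j(\|\rho-f_t\|+\delta_j).
\]
All event probabilities lie in $[1/4,3/4]$. So a patient in $I_j$ with cost $c_t$, held out or not, contributes at most $K\delta_j^2(c_t+\delta_j^2)$ to the Kullback--Leibler divergence. By the chain rule, the divergence up to the end of $I_j$, averaged over signs, is at most $K(c_0+c_0^2)\le1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

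Define $\rho_t\equiv1/2$ for held-out patients. Then $c_t\ge k_2\|\rho_t-f_t\|^2$ for all $t$, because $d\delta_j^2\le k_1/k_2$. For each $t\in I_j$ and each $\psi$, the event $\omega_{j\psi}\ip{\rho_t}\psi\le0$ has probability at least $1/4$. On it, $\ip{\rho_t-f_t}\psi^2\ge\delta_j^2$. Hence $\bar C_j\ge k_2|I_j|d\delta_j^2/4=(k_2c_0/4)\sqrt{d|I_j|}$.
\end{proof}

\subsection{What a given cost can detect}

The next lemma compares an arbitrary adaptive strategy that spends $n$ with a Gaussian experiment of precision $4n/k_1$.

\begin{lemma}\label{lem:gauss}
Let $b\ge1$ and let $W$ be an interval of patients. Let $\theta$ be a random function, taking finitely many values, with $|\theta|\le1/4$. Under $P_\theta$, let $f_t=\frac12+\theta$ on $W$ and $f_t=\frac12$ elsewhere. Assume either that
\begin{enumerate}
\item[(a)] the strategy is holdout-based; or
\item[(b)] $b=1$ and $\int\theta=-k_2\|\theta\|^2$ for every value of $\theta$.
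\end{enumerate}
Let $n>0$ satisfy $n\ge4\E_0C(W)$, and put $v=4n/k_1$. Suppose that $\E e^{v\ip\theta{\theta'}}\le5/4$, where $\theta'$ is an independent copy of $\theta$. Then, for some value of $\theta$,
\[
\E_\theta C\ge\tfrac12\big\{2^{1-2b}k_2\|\theta\|^{2b}(|W|-n/k_1)-n\big\}.
\]
\end{lemma}

\begin{proof}
Let $c_t^0$ be the cost that the action at time $t$ would have if $f_t\equiv1/2$. We include the strategy's randomisation in the initial $\sigma$-field, so that $c_t^0$ is predictable. Stop the experiment just before $\sum_{t\in W}c_t^0$ would exceed $n$. Put $v_t=4c_t^0/k_1$ for the patients of $W$ seen before stopping, and $v_t=0$ otherwise. Then $\sum_tv_t\le v$.

Each such patient multiplies the likelihood ratio by $1+\ell_t(\theta)$, where $\ell_t$ is linear. For a held-out patient, $\ell_t(\theta)=2(2Y_t-1)\theta(X_t)$. For a scored patient in case (a), we discard the outcome, and $\ell_t=0$. In case (b), put $u=\rho_t-1/2$, and let $g$ be the event probability under $P_0$. By \eqref{eq:g} and the condition on $\int\theta$, the event probability under $P_\theta$ is $g-2k_2\ip u\theta$. With $Y$ the outcome,
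\[
\ell_t(\theta)=-\frac{2k_2(Y-g)}{g(1-g)}\ip u\theta .
\]
Put $\ell_t=0$ for all other patients. In every case the bilinear form $q_t(\theta,\theta')=\E_0\{\ell_t(\theta)\ell_t(\theta')\mid\text{past}\}$ satisfies $q_t(\varphi,\varphi)\le v_t\|\varphi\|^2$ for all $\varphi\in L_2$.

Let $\mathcal L_t(\theta)=\prod_{s\le t}\{1+\ell_s(\theta)\}$ and $\bar v_t=v-\sum_{s\le t}v_s\ge0$. Averaging over $\theta$ and $\theta'$ only, define
\[
\Phi_t=\E_{\theta,\theta'}\big[\mathcal L_t(\theta)\mathcal L_t(\theta')e^{\bar v_t\ip\theta{\theta'}}\big].
\]
Then $\Phi_{t-1}-\E_0(\Phi_t\mid\text{past})$ equals
\[
\E_{\theta,\theta'}\Big[\mathcal L_{t-1}(\theta)\mathcal L_{t-1}(\theta')\,e^{\bar v_t\ip\theta{\theta'}}\big\{e^{v_t\ip\theta{\theta'}}-1-q_t(\theta,\theta')\big\}\Big].
\]
The kernel in braces is the sum of $v_t\ip\theta{\theta'}-q_t(\theta,\theta')$ and the higher terms of the exponential series, so it is positive semidefinite. By the Schur product theorem, so is its product with $e^{\bar v_t\ip\theta{\theta'}}$. The display is thus non-negative, and $\Phi_t$ is a supermartingale.

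The kernel $e^{\bar v_N\ip\theta{\theta'}}-1$ is also positive semidefinite. So the likelihood ratio $\bar{\mathcal L}$ of the mixture, in the stopped experiment, satisfies
\[
\E_0\bar{\mathcal L}^2\le\E_0\Phi_N\le\Phi_0\le5/4 .
\]
The total variation distance between the mixture and $P_0$ in that experiment is therefore at most $1/4$.

The event $\{\sum_{t\in W}c_t^0\le n\}$ is determined by the stopped experiment. By Markov's inequality it has $P_0$-probability at least $3/4$. It therefore has $P_\theta$-probability at least $1/2$ for some $\theta$. On this event, at least $|W|-n/k_1$ patients in $W$ are scored. Each of them costs $k_2\|\rho_t-\frac12-\theta\|^{2b}\ge2^{1-2b}k_2\|\theta\|^{2b}-c_t^0$. Summing gives the result.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}

\begin{proof}
Let $W$ contain all patients, and put $n=4R\sqrt N$ and $v=4n/k_1$. Let $J\asymp\log N$ be the number of powers of two in $[N^{1/8},N^{1/4}]$, and draw $d$ uniformly from them. Put
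\[
\alpha_d=\frac{\sqrt{d\log J}}{v},\qquad\theta=\sqrt{\alpha_d/d}\sum_{\psi\in\Psi_d}\omega_\psi\psi-s_d,
\]
where $s_d\in[0,\alpha_d]$ solves $s=k_2(\alpha_d+s^2)$. For large $N$ this root exists, $|\theta|\le1/4$, and condition (b) of Lemma~\ref{lem:gauss} holds. Haar functions of different widths are orthogonal. Using $\cosh x\le e^{x^2/2}$, we get
\[
\E e^{v\ip\theta{\theta'}}\le e^{v\max_d\alpha_d^2}\Big\{1+\frac1{J^2}\sum_d\cosh^d(v\alpha_d/d)\Big\}\le e^{N^{1/4}(\log J)/v}\big(1+J^{-1/2}\big),
\]
which tends to $1$. So the lemma applies for large $N$.

We have $\|\theta\|^2\ge\alpha_d$ and $N\alpha_d=k_1\sqrt{Nd\log J}/(16R)$. Since $d\ge N^{1/8}$ and $R\le\log N$, both $n/N$ and $n/(N\alpha_d)$ tend to $0$. Thus some $f=\frac12+\theta$ has $\E\,C\ge c\sqrt{Nd\Lambda}/R$. This $f$ lies in $V_{2d}$, so $\Gamma(f)\le\sqrt{2Nd}$.
\end{proof}

\subsection{Theorems~\ref{thm:exponent}(ii) and~\ref{thm:vary}}

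\begin{proof}
As $R\ge1$, we may take $N$ large. Both proofs use one construction. Given $n\ge1$, put $v=4n/k_1$, and let $d$ be the power of two in $[v^2,2v^2)$. Put $\theta=(16d)^{-1/2}\sum_{\psi\in\Psi_d}\omega_\psi\psi$. Then $|\theta|=1/4$ and $\E e^{v\ip\theta{\theta'}}\le e^{1/512}$. By Lemma~\ref{lem:gauss}(a),
\begin{equation}
4\E_0C(W)\le n=o(|W|)\quad\Longrightarrow\quad\E_\theta C\ge c|W|\ \text{ for some }\theta. \label{eq:hide}
\end{equation}

For Theorem~\ref{thm:exponent}(ii), let $W$ contain all patients. When $f\equiv1/2$ we have $\Gamma_b=N^{1/(1+b)}$, so we take $n=4RN^{1/(1+b)}$. We may assume that $R\le N^{b(b-1)/\{(1+b)(1+3b)\}}$. This exponent is less than $(b-1)/\{2(1+b)\}$. Hence $d=o(N)$, and the model with $2d$ cells is available. By \eqref{eq:hide},
\[
cN\le RN(2d/N)^{b/(1+b)}\le KN\,R^{(1+3b)/(1+b)}N^{-b(b-1)/(1+b)^2},
\]
which is the stated bound.

For Theorem~\ref{thm:vary}, we may assume that $R\le N^{1/10}$. Since $\E_0C\le R\sqrt N$, some interval $W$ of length $\lceil N^{3/5}\rceil$ has $\E_0C(W)\le2RN^{1/10}$. Take $n=8RN^{1/10}$, so that $d\le KN^{2/5}$. By \eqref{eq:hide}, some $\theta$ has $\E_\theta C\ge cN^{3/5}$. Consider the plan that uses $2d$ cells on $W$, and one cell before and after $W$. It has $B=0$ and benchmark at most $2\sqrt N+\sqrt{2d|W|}\le K\sqrt N$. Hence $R\ge cN^{1/10}$.
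\end{proof}

\begin{thebibliography}{99}\small
\bibitem{auer} P.~Auer, P.~Gajane and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem{delapena} V.~H.~de la Pe\~na and S.~J.~Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23, 1995.
\bibitem{dimitrakakis} C.~Dimitrakakis and C.~Savu-Krohn. Cost-minimising strategies for data labelling: optimal stopping and active learning. arXiv:0708.1242.
\bibitem{foster} D.~J.~Foster, A.~Krishnamurthy and H.~Luo. Model selection for contextual bandits. \emph{NeurIPS}, 2019. arXiv:1906.00531.
\bibitem{gerber} P.~R.~Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Trans. Inform. Theory} 70, 2024.
\bibitem{glz} E.~Gin\'e, R.~Lata{\l}a and J.~Zinn. Exponential and moment inequalities for $U$-statistics. \emph{High Dimensional Probability II}, 2000. arXiv:math/0003228.
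\bibitem{hadiji} H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{heal} S.~Haidar-Wehbe, S.~R.~Emerson, L.~J.~M.~Aslett and J.~Liley. Holdout sets for safe predictive model updating. arXiv:2202.06374.
\bibitem{herbster} M.~Herbster and M.~K.~Warmuth. Tracking the best expert. \emph{Machine Learning} 32, 1998.
\bibitem{ingster} Yu.~I.~Ingster and I.~A.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{jia} Z.~Jia and Y.~Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.
\bibitem{keskin} N.~B.~Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. \emph{Oper. Res.} 62, 2014.
\bibitem{kong} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
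\bibitem{lenert} M.~C.~Lenert, M.~E.~Matheny and C.~G.~Walsh. Prognostic models will be victims of their own success, unless\dots. \emph{J. Am. Med. Inform. Assoc.} 26, 2019.
\bibitem{liley} J.~Liley, S.~R.~Emerson, B.~A.~Mateen, C.~A.~Vallejos, L.~J.~M.~Aslett and S.~J.~Vollmer. Model updating after interventions paradoxically introduces bias. \emph{AISTATS}, 2021.
\bibitem{mahmood} R.~Mahmood, J.~Lucas, J.~M.~Alvarez, S.~Fidler and M.~T.~Law. Optimizing data collection for machine learning. \emph{NeurIPS}, 2022.
\bibitem{marinov} T.~V.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem{perdomo} J.~C.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner and M.~Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem{robbins} H.~Robbins. Sequential estimation of the mean of a normal population. In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 1959.
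\bibitem{robins} J.~Robins and A.~van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 2006.
\bibitem{rumi} A.~Rumi, A.~Jacobsen, N.~Cesa-Bianchi and F.~Vitale. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916.
\bibitem{spokoiny} V.~G.~Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 1996.
\bibitem{suk} J.~Suk and S.~Kpotufe. Tracking most significant arm switches in bandits. \emph{COLT}, 2022.
\bibitem{wei} C.-Y.~Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
\bibitem{wilson} C.~Wilson, Y.~Bu and V.~Veeravalli. Adaptive sequential machine learning. arXiv:1904.02773.
\end{thebibliography}

\end{document}
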